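# On the limits of parametric families for sampling binary data with typical mean and correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, almost every correlation matrix belongs to some vector of fair coins. We show that any given sampling method fails on almost all of them. Under the standard worst-case hardness assumption for lattice problems, a polynomial-time sampler succeeds on a negligible fraction of the $d\times d$ correlation matrices, even if it may inflate all variances by a factor $d^{1-\varepsilon}$. A conditionals family attains the factor $d^{1+o(1)}$. Without any assumption, a family that depends on the correlations as continuously as the multivariate normal covers a fraction of at most $\exp(-cd^2)$, even if a small constant error is tolerated. The Gaussian copula shows that this order is exact.

## 1 Introduction

Simulation studies, randomized designs and Monte Carlo algorithms on binary spaces all call for random bits with prescribed means and correlations. The usual tools are the dichotomized Gaussian (Emrich and Piedmonte, 1991) and families with linear or logistic conditionals (Qaqish, 2003; Farrell and Sutradhar, 2006). Schäfer (2011) sets the goal of a binary counterpart of the multivariate normal, that is, a tractable family which covers all valid first and second moments. He compares the candidates on moment matrices drawn at random.

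In the worst case this goal is out of reach, since feasibility of the moments is NP-complete (Pitowsky, 1991); see Kurkin et al. (2026) for approximate moment matching. Such results concern specially constructed matrices and leave open whether a good method might handle nearly all the others. The geometry gives reason for hope. Avis et al. (2026) bound the volume of the feasible set, and a recent preprint (CP, 2026) proves that a uniformly random correlation matrix is feasible for fair coins with probability tending to one.

This paper shows that existence does not lead to sampling. The multivariate normal has two virtues: it is fitted and sampled in polynomial time, and it depends continuously on its correlation matrix, uniformly in the dimension. For binary data, either virtue alone confines a family to a vanishing part of the feasible set. The first statement (Theorem 3.1) rests on the worst-case hardness of lattice problems and also applies to every efficiently checkable sufficient condition for feasibility. The second (Theorem 5.1) is unconditional.

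The closest earlier work concerns the balancing of independent Gaussian vectors by signs. Vafa and Vaikuntanathan (2025) and Bogdanov et al. (2025) derive its hardness from lattice problems. Gamarnik et al. (2022) rule out stable search algorithms, and El Alaoui and Gamarnik (2024) rule out stable samplers of the uniform distribution on solutions. Our starting point is that a uniform correlation matrix carries such a problem in its lowest eigenvectors. We use them to hide a violated parity constraint in a matrix that no efficient test can tell from a uniform one.

Section 2 fixes the notation and collects facts on random correlation matrices. Section 3 proves the computational barrier. In Section 4 we show that a conditionals family attains it, and that conditionals families almost never match the correlations exactly. Section 5 treats continuous families, and Section 6 discusses what remains open.

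## 2 Preliminaries on random correlation matrices

Let $\mathbb B=\{0,1\}$. Throughout, $\delta\in(0,1/2]$ is fixed and $m\in[\delta,1-\delta]^d$ is the specified mean. Constants may depend on $\delta$. We set $s_i=[m_i(1-m_i)]^{1/2}$ and standardize $\gamma\in\mathbb B^d$ by $z_i(\gamma)=(\gamma_i-m_i)/s_i$, so that $\delta\le z_i^2\le1/\delta$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $|x|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. A matrix is *standard normal* if its entries are independent $N(0,1)$ variables. A sequence is *negligible* if it is $O(d^{-a})$ for every $a$.

### 2.1 Feasible correlations

**Definition.** Let $\mathcal E_d$ be the set of $d\times d$ correlation matrices. *Volume* means Lebesgue measure on $\mathcal E_d$, normalized to total mass one. For a distribution $q$ on $\mathbb B^d$, put
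$$C^q=\mathbb E_q[z(\Gamma)z(\Gamma)^\top].$$
We say that $q$ *matches* $C\in\mathcal E_d$ if it has mean $m$ and $C^q=C$. In this case $C$ is *feasible*.

For fair coins, meaning $m_i=1/2$ for all $i$, the feasible matrices form the cut polytope, whose volume tends to one (CP, 2026, sec. 5.2). We use this fact only for Corollary 3.2 and to interpret our results.

Fair coins also cover the case where mean and correlation are both random. Multiply the vector $(1,2\Gamma_1-1,\dots,2\Gamma_d-1)$ by an independent random sign. The result consists of $d+1$ fair signs, and its correlations are related to the cross-moment matrix $M=\mathbb E(\Gamma\Gamma^\top)$ by
$$c_{0i}=2m_{ii}-1,\qquad c_{ij}=4m_{ij}-2m_{ii}-2m_{jj}+1. \tag{1}$$
This is an affine bijection between the cross-moment matrices of all distributions on $\mathbb B^d$ and the cut polytope in $\mathcal E_{d+1}$ (Deza and Laurent, 1997, ch. 5).

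Positive definiteness does not guarantee feasibility. Three fair signs with pairwise correlations $-0.4$ would have a sum of variance $0.6$, although this sum is odd. We need the following robust form of this classical obstruction.

**Proposition 2.1.** *Let $b\in\mathbb R^d$ satisfy $\sum_i|b_i|_{\mathbb Z}\le\delta/4$ and $|b^\top m|_{\mathbb Z}\ge\delta/2$, and put $v_i=s_ib_i$. Then $v^\top C^qv\ge\delta^2/16$ for every distribution $q$ on $\mathbb B^d$.*

*Proof.* For every $\gamma$ we have $|b^\top\gamma|_{\mathbb Z}\le\delta/4$. Hence $|v^\top z(\gamma)|=|b^\top\gamma-b^\top m|\ge\delta/4$. ∎

### 2.2 Uniform correlations

We call $S=GG^\top/(d+1)$ a *Wishart matrix* if $G$ is standard normal of size $d\times(d+1)$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_d$, and $\operatorname{cor}(S)$ is the matrix with entries $S_{ij}/(S_{ii}S_{jj})^{1/2}$. The following facts are known; Hansen (2026) gives an account of the uniform law on $\mathcal E_d$.

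**Proposition 2.2.** *Let $S$ be a Wishart matrix and $1\le r\le d/9$.*

1. *The matrix $\operatorname{cor}(S)$ is uniform on $\mathcal E_d$. It is the Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^{d+1}$. The law of $S$ is invariant under orthogonal conjugation, and $(d+1)/(S^{-1})_{ii}\sim\chi^2_2$.*
2. *Outside an event of negligible probability, $\|S\|\le5$ and $\max_i|S_{ii}-1|\le d^{-1/3}$, and hence $\|S-\operatorname{cor}(S)\|=O(d^{-1/3})$. Likewise, the singular values of a standard normal $d\times r$ matrix lie in $[\sqrt d/2,\,2\sqrt d]$.*
3. *There are constants $c_0,c_1>0$ such that $\lambda_r\le c_0(r/d)^2$ with probability $1-O(e^{-c_1r^2})$.*

For part 1 see Muirhead (1982, ch. 3 and 5), and for part 2 see Davidson and Szarek (2001). Part 3 is due to Szarek (1991) for square $G$, and eigenvalue interlacing accounts for the extra column.

The next lemma prescribes the lowest eigenvectors of a Wishart matrix while barely moving its diagonal.

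**Lemma 2.3.** *Let $S^0$ be a Wishart matrix and $W$ an independent standard normal $d\times r$ matrix with $r\le d/9$. From $(S^0,W)$ one can compute in polynomial time a Wishart matrix $S$ whose $r$ lowest eigenvectors span the column space of $W$. Moreover, with probability $1-O(de^{-cr})$ for a constant $c>0$,*
$$\max_i|S_{ii}-S^0_{ii}|\le4\|S^0\|\,r/d .$$

*Proof.* Let $e_1,\dots,e_r$ be the lowest unit eigenvectors of $S^0$, with independent random signs. Let $f_1,\dots,f_r$ be the Gram–Schmidt basis of the columns of $W$. Let $H_j$ be the hyperplane reflection that exchanges $H_{j-1}\cdots H_1e_j$ and $f_j$. By induction, both vectors are orthogonal to $f_1,\dots,f_{j-1}$, so $H_j$ fixes the latter. Thus $O=H_r\cdots H_1$ maps each $e_j$ to $f_j$, and $O-I$ has rank at most $r$. Put $S=OS^0O^\top$.

The construction commutes with orthogonal changes of basis. Hence the law of the pair $(S^0,S)$ is invariant under simultaneous conjugation. An invariant law is determined by the law of the spectrum, and the two matrices have the same spectrum. So $S$ is a Wishart matrix.

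The difference $S-S^0$ has rank at most $2r$ and norm at most $\|S^0\|$. By invariance, the squared length of the projection of a coordinate vector onto its range is stochastically dominated by $u_1^2+\dots+u_{2r}^2$, where $u$ is uniform on the unit sphere of $\mathbb R^d$. This sum exceeds $4r/d$ with probability $O(e^{-cr})$. A union bound completes the proof. ∎

## 3 Parametric families computable in polynomial time

In this section, algorithms are randomized and run in time polynomial in $d$. They may read polynomially many digits of each real input, and the mean vector is computable in polynomial time from $d$. A *sampler* takes $C\in\mathcal E_d$ and returns a binary vector, whose law we denote by $q_C$. Any fitting of parameters is part of the sampler.

As is customary for continuous lattice problems, we describe the reduction in real arithmetic. Its eigenvalue gaps and denominators exceed $2^{-d}$ outside an event of negligible probability, so polynomial precision suffices.

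**Assumption L.** There is no constant $a$ and polynomial-time quantum algorithm which, for infinitely many $k$, approximates the length of the shortest non-zero vector of every $k$-dimensional lattice within a factor $k^a$.

This is the usual worst-case assumption of lattice-based cryptography.

**Definition.** Let $\varepsilon\in(0,1]$. A matrix $C\in\mathcal E_d$ is *$\varepsilon$-admissible* if some distribution $q$ on $\mathbb B^d$ satisfies
$$C^q\preceq d^{1-\varepsilon}C+d^{-1-\varepsilon}I. \tag{2}$$

This asks for much less than feasibility. It holds if $\|C^q-C\|\le d^{-1-\varepsilon}$. It also holds if every linear statistic has a mean square deviation from its specified mean of at most $d^{1-\varepsilon}$ times its specified variance.

**Theorem 3.1.** *Suppose that Assumption L holds, and let $\varepsilon\in(0,1]$.*

*(a) Let a test accept every matrix that is not $\varepsilon$-admissible with probability at most $1/3$. Then the matrices it accepts with probability at least $2/3$ have negligible volume.*

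*(b) For every sampler, the matrices $C$ for which $q_C$ satisfies (2) have negligible volume.*

For fair coins, part (a) says that although almost every matrix is feasible, no efficient criterion can certify this for a non-negligible share. In terms of cross-moments, part (b) reads as follows.

**Corollary 3.2.** *Suppose that Assumption L holds. Let $M$ be uniform on the set of cross-moment matrices of all distributions on $\mathbb B^d$. For every polynomial-time sampler with input $M$, the probability that its cross-moments are all within $d^{-3}$ of those of $M$ is negligible.*

*Proof.* Through (1), such a sampler yields a sampler for $d+1$ fair coins with spectral error $O(d^{-2})$. This implies (2) with $\varepsilon=1/2$. Conditioning on the cut polytope multiplies probabilities by at most $1+o(1)$. ∎

The proof of Theorem 3.1 uses the *continuous learning with errors* problem. One has access to independent pairs $(a,y)\in\mathbb R^k\times\mathbb R/\mathbb Z$ with $a\sim N(0,I_k)$ and must distinguish two cases.

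- In the *null case*, $y$ is uniform and independent of $a$.
- In the *planted case*, $y=a^\top w+e \bmod 1$, where $e\sim N(0,\beta^2)$ is independent of $a$ and $w$ is a fixed unknown vector of length $\sqrt k$.

**Proposition 3.3** (Bruna et al., 2021). *Suppose that Assumption L holds, and let $\beta=k^{-b}$ for a constant $b>0$. No algorithm running in time polynomial in $k$ can, for infinitely many $k$, identify the case with error probability $o(1)$ uniformly in $w$.*

This is their reduction from the shortest vector problem, with their parameter $\gamma=\sqrt{2\pi k}\ge2\sqrt k$. We need one more auxiliary result. Conditioning on $y\approx0$ is their device; we add control of the variance and of a fractional part.

**Lemma 3.4.** *Let $k=\lceil d^{\varepsilon/10}\rceil$, $\beta\le d^{-4}$ and $k\le\sigma^2\le k^2$. There is a polynomial-time routine $\mathrm{Draw}(\sigma)$ which either aborts or returns $a\in\mathbb R^k$, with the following properties.*

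1. *In the null case, it aborts with negligible probability, and its output has law $N(0,\sigma^2I_k)$.*
2. *In the planted case, it returns a vector with $|a^\top w|_{\mathbb Z}>2d^{-2}$ with negligible probability. Given that it does not abort, for every $u\in\mathbb R$,*
$$\mathbb P\big(|m_1a^\top w+u|_{\mathbb Z}<\delta/2\big)\le4/5 .$$

*Proof.* Let $t=\lceil\sigma^2\rceil$. In one trial, we add up $t$ fresh pairs to obtain $(a,y)$. If $|y|_{\mathbb Z}\le d^{-2}$, we return $a$ with probability $\exp[-|a|^2(\sigma^{-2}-t^{-1})/2]$. We abort after $d^3$ unsuccessful trials.

In the null case the output has the stated law. A trial succeeds with probability
$$2d^{-2}(\sigma^2/t)^{k/2}\ge2d^{-2}(1+1/k)^{-k/2}\ge d^{-2},$$
which proves part 1.

In the planted case, the summed noise has standard deviation at most $d^{-3}$. Outside an event of negligible probability, it is at most $d^{-2}$ in absolute value in all trials. This gives the first claim of part 2.

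For the second claim, the returned value $x=a^\top w$ has a density
$$f(x)\propto\exp[-x^2/(2k\sigma^2)]\,\psi(x),$$
where $\psi$ has period one. Let $B=\{x:|m_1x+u|_{\mathbb Z}<\delta/2\}$ and $g(x)=x-\operatorname{sign}(x)$. Since $|m_1|_{\mathbb Z}\ge\delta$, the map $g$ sends $B\setminus\{0\}$ into the complement of $B$. Since $g(x)^2\le x^2+1$, we have $f(g(x))\ge f(x)/2$. Finally, $g$ is a translation on each half-line. Therefore $\mathbb P(B)\le4\,\mathbb P(B^c)$. ∎

We now set $k=\lceil d^{\varepsilon/10}\rceil$, $r=k^2$ and $\beta=k^{-40/\varepsilon}\le d^{-4}$. Procedure 1 turns the pairs $(a,y)$ into a correlation matrix.

> **Procedure 1: Generating a correlation matrix**
>
> 1. Draw a Wishart matrix $S^0$. Abort unless $S^0_{ii}\in[1/2,2]$ for all $i$.
> 2. Set $\sigma_i=(kS^0_{ii})^{1/2}/s_i$. Form a $d\times r$ matrix $A=(A^{(1)},\dots,A^{(k)})$ of $k$ blocks, where row $i$ of each block is a fresh output of $\mathrm{Draw}(\sigma_i)$.
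> 3. Set $W=\operatorname{diag}(\sigma)^{-1}A$. Compute $S$ from $(S^0,W)$ as in Lemma 2.3, and put $C=\operatorname{cor}(S)$.
> 4. Set $V=\operatorname{diag}(s)A$. Return $C$ if $\|V^\top(C+d^{-2}I)V\|\le k^6/d$, and abort otherwise.

For large $d$ we have $k\le\sigma_i^2\le k^2$, as Lemma 3.4 requires.

*Proof of Theorem 3.1.* We analyze Procedure 1 in the two cases.

*Null case.* Given $S^0$, the matrix $W$ is standard normal. Up to a negligible error in total variation, $(S^0,W)$ is therefore as in Lemma 2.3, and $C$ is uniform on $\mathcal E_d$. It remains to check step 4.

Let $D_0$ and $D$ be diagonal with entries $(S^0_{ii})^{1/2}$ and $S_{ii}^{1/2}$. Then $V=\sqrt k\,D_0W$ and $C=D^{-1}SD^{-1}$. Outside an event of negligible probability, Proposition 2.2 and Lemma 2.3 give
$$\|W\|\le2\sqrt d,\qquad\|S\|\le5,\qquad\lambda_r=O(r^2/d^2),\qquad\|D^{-1}D_0-I\|=O(r/d).$$
The columns of $W$ lie in the span of the $r$ lowest eigenvectors of $S$. Hence
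$$\|S^{1/2}D^{-1}D_0W\|\le\big(\sqrt{\lambda_r}+\sqrt5\,\|D^{-1}D_0-I\|\big)\|W\|=O(r/\sqrt d).$$
Thus $\|V^\top CV\|=O(k^5/d)$, while $d^{-2}\|V\|^2=O(k/d)$. So the procedure aborts with negligible probability, and its output is negligibly far from uniform.

*Planted case.* Put $b^{(l)}=A^{(l)}w$. We may assume that every entry of every $b^{(l)}$ is within $2d^{-2}$ of an integer, since the opposite event has negligible probability.

Given $S^0$ and success in step 2, all these entries are independent. Apply Lemma 3.4 to the first entry of each $b^{(l)}$, conditionally on the others. Except with probability $(4/5)^k$, some $b=b^{(l)}$ satisfies $|b^\top m|_{\mathbb Z}\ge\delta/2$. For $v=\operatorname{diag}(s)b$ and large $d$, Proposition 2.1 then gives $v^\top C^qv\ge\delta^2/16$ for all $q$.

On the other hand, $v=V\tilde w$, where $\tilde w$ is $w$ padded with zeros. If the check in step 4 is passed, then
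$$v^\top\big(d^{1-\varepsilon}C+d^{-1-\varepsilon}I\big)v\le d^{-\varepsilon}k^7\longrightarrow0 .$$
So no $q$ satisfies (2). For every $w$, the procedure therefore returns an $\varepsilon$-admissible matrix with negligible probability.

*Part (a).* Suppose that the accepted set has volume at least $d^{-c}$ for infinitely many $d$. Majority voting makes the error probabilities of the test exponentially small. Run Procedure 1 and apply the test to its output. For those $d$, acceptance has probability at least $d^{-c}/2$ in the null case. In the planted case, it has negligible probability for all $d$.

Given $k$, repeat this experiment $\lceil d^{c+1}\rceil$ times for each of the polynomially many $d$ with $\lceil d^{\varepsilon/10}\rceil=k$. Declare the null case if any run accepts. This contradicts Proposition 3.3.

*Part (b).* Given a sampler, draw $d^7$ independent vectors from $q_C$ and let $\hat q$ be their empirical distribution. Accept if
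$$C^{\hat q}\preceq2\big(d^{1-\varepsilon}C+d^{-1-\varepsilon}I\big).$$
For large $d$, every accepted matrix is $(\varepsilon/2)$-admissible, as witnessed by $\hat q$. Moreover, $\mathbb E\|C^{\hat q}-C^{q_C}\|_F^2\le\delta^{-2}d^{-5}$, so $\|C^{\hat q}-C^{q_C}\|\le d^{-2}$ with probability $1-O(1/d)$. If $q_C$ satisfies (2), the test thus accepts with probability at least $2/3$. Part (a), applied with $\varepsilon/2$, completes the proof. ∎

## 4 The conditionals families

For a monotonic link $\mu:\mathbb R\to[0,1]$, the *$\mu$-conditionals family* of Schäfer (2011) consists of the distributions with
$$q(\gamma_i=1\mid\gamma_{1:i-1})=\mu\Big(a_{ii}+\sum_{j<i}a_{ij}\gamma_j\Big).$$

### 4.1 The optimal variance inflation

Independent coordinates satisfy $C^q\preceq KC$ only for $K\ge\|C^{-1}\|$, which is typically of order $d^2$. The truncated linear link $\mu(x)=\min\{\max\{x,0\},1\}$ does much better if its coefficients are taken from the precision matrix. The resulting sampler is the self-balancing walk of Alweiss et al. (2021), adapted to general means, and we include a short analysis.

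Let $C$ be positive definite. Let $\Omega$ be the inverse of the covariance matrix $(s_is_jc_{ij})$, and put $\omega=\max_i\Omega_{ii}$ and $L=2\delta^{-2}\log(2d)$. Define $q$ by
$$q(\gamma_i=1\mid\gamma_{1:i-1})=\mu\Big(m_i-\frac1{L\omega}\sum_{j<i}\Omega_{ij}(\gamma_j-m_j)\Big).$$

**Proposition 4.1.** *The means of $q$ are within $d^{-2}$ of the $m_i$, and $C^q\preceq\frac12L\omega\,C$. For uniform $C$, we have $L\omega=O(d\log^4d)$ with probability tending to one. The factor $d^{1-\varepsilon}$ in Theorem 3.1 therefore cannot be replaced by $d^{1+\varepsilon}$.*

*Proof.* Let $v_1,\dots,v_d$ be the columns of $(\Omega/\omega)^{1/2}$, so that $|v_i|\le1$. Put $X_i=\sum_{j\le i}(\Gamma_j-m_j)v_j$. The variables $\xi_i=\Gamma_i-\mathbb E(\Gamma_i\mid\Gamma_{1:i-1})$ are martingale differences with conditional range of length one. Define $Y_0=0$ and
$$Y_i=(I-v_iv_i^\top/L)Y_{i-1}+\xi_iv_i .$$
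Let $E$ be the event that $|v_i^\top Y_{i-1}|\le\delta L$ for all $i$. On $E$, induction shows that the link never truncates and that $X_i=Y_i$.

Fix $i$ and a vector $\theta$ with $|\theta|\le1$. Put $\theta_i=\theta$ and $\theta_{j-1}=(I-v_jv_j^\top/L)\theta_j$. Then
$$\theta^\top Y_i=\sum_{j\le i}\xi_j\,\theta_j^\top v_j,\qquad|\theta_{j-1}|^2\le|\theta_j|^2-(\theta_j^\top v_j)^2/L .$$
Summing the inequalities gives $\sum_j(\theta_j^\top v_j)^2\le L$, and so $\mathbb E(\theta^\top Y_i)^2\le L/4$. The Azuma–Hoeffding inequality gives $\mathbb P(E^c)\le2de^{-2\delta^2L}=d^{-3}/8$.

As $|X_d|\le d$, we obtain $\mathbb E(X_dX_d^\top)\preceq\frac12LI$, which is the claimed matrix inequality. The variable $m_i-v_i^\top Y_{i-1}/L$ has mean $m_i$. It equals $\mathbb E(\Gamma_i\mid\Gamma_{1:i-1})$ on $E$ and differs from it by at most $d+1$ otherwise. This proves the claim on the means.

Now let $C=\operatorname{cor}(S)$ for a Wishart matrix $S$. By invariance, all squared entries of its unit eigenvectors are at most $6\log(d)/d$ with probability at least $1-2/d$. On this event, and for $\max_iS_{ii}\le2$,
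$$\omega=O\big(\max_i(S^{-1})_{ii}\big)=O\big(d^{-1}\log d\cdot\operatorname{tr}S^{-1}\big).$$
Proposition 2.2 gives $\mathbb P[(S^{-1})_{ii}>t]\le d/t$. So all diagonal entries of $S^{-1}$ are at most $d^3$ with probability at least $1-1/d$, and $\mathbb E\min\{(S^{-1})_{ii},d^3\}=O(d\log d)$. By Markov's inequality, $\operatorname{tr}S^{-1}\le d^2\log^2d$ with probability tending to one. ∎

### 4.2 Exact matching

Theorem 3.2 of Schäfer (2011) asserts that a smooth bijective link matches every positive definite specification satisfying the pairwise Fréchet bounds. The three signs of Section 2.1 contradict this. The assertion also fails for almost all feasible matrices, with no complexity assumption.

**Proposition 4.2.** *For fair coins and any monotonic link, the matrices matched by the $\mu$-conditionals family have volume at most $e^{-cd^2}$ for large $d$, where $c>0$ is an absolute constant.*

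*Proof.* First, the leading $i\times i$ block of $C$ determines the law of $\Gamma_{1:i}$. Assume this for $i-1$, and put $x=(\Gamma_{1:i-1},1)$. If two rows $a,a'$ produce the same moments, then
$$\mathbb E\big\{[\mu(a^\top x)-\mu(a'^\top x)]\,(a-a')^\top x\big\}=0 .$$
The integrand has constant sign, so the two conditional probabilities agree almost surely.

Write $C$ as the Gram matrix of independent uniform unit vectors $u_1,\dots,u_d\in\mathbb R^{d+1}$. Condition on $u_1,\dots,u_i$ and suppose that their block is matched. Let $\Pi$ project onto their span, and let $Y$ be the random vector in this span with $u_j^\top Y=z_j(\Gamma)$ for $j\le i$. Its law is determined by $u_1,\dots,u_i$, and $\mathbb E(YY^\top)=\Pi$.

If the next block is matched too, then $\mathbb E[z_{i+1}(\Gamma)Y]=\Pi u_{i+1}$. Since $|z_{i+1}|=1$, this forces $f(u_{i+1})\le0$, where
$$f(u)=|\Pi u|^2-\mathbb E|u^\top Y| .$$
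The function $f$ is $3$-Lipschitz on the sphere. With $t=i/(d+1)$, its average is at least $t-(\sqrt{2/\pi}+o(1))\sqrt t$, which exceeds $0.08$ for $t\ge0.8$ and large $d$. By concentration on the sphere, each of the last $d/5-O(1)$ steps succeeds with conditional probability at most $e^{-c'd}$. ∎

## 5 Parametric families depending continuously on the correlations

We now drop all computational restrictions. For a symmetric matrix $X$, let $\|X\|_*=d^{-1}\operatorname{tr}|X|$. This norm is bounded by both $\|X\|$ and $d^{-1/2}\|X\|_F$. For distributions on $\mathbb B^d$, let
$$\bar d(q,q')=\min\ d^{-1}\,\mathbb E|\Gamma-\Gamma'|_1,$$
where the minimum runs over all couplings.

The normal family is uniformly continuous in the corresponding sense. For a standard normal vector $G$, the inequality of Powers and Størmer (1970) gives
$$d^{-1}\,\mathbb E|C^{1/2}G-C'^{1/2}G|^2\le\|C-C'\|_* . \tag{3}$$
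A binary family with any such dimension-free modulus of continuity covers almost nothing.

### 5.1 The range of a continuous family

**Theorem 5.1.** *There is $\varepsilon_0=\varepsilon_0(\delta)>0$ such that for every $\eta>0$ there is $c>0$ for which the following holds for all large $d$. Let $\mathcal G\subseteq\mathcal E_d$ be measurable, and let $(q_C)_{C\in\mathcal G}$ be distributions on $\mathbb B^d$ with*

*(a) $\|C^{q_C}-C\|_*\le\varepsilon_0$ for all $C\in\mathcal G$;*

*(b) $\bar d(q_C,q_{C'})\le\varepsilon_0$ for all $C,C'\in\mathcal G$ with $\|C-C'\|_*\le\eta$.*

*Then $\mathcal G$ has volume at most $e^{-cd^2}$.*

The proof rests on an overlap gap argument in the spirit of Gamarnik et al. (2022). The successive selection of vectors along a path goes back to Wein (2022), and the use of reversibility to Huang and Sellke (2025).

Fix a small $\alpha>0$, and put $r=\lceil\alpha d\rceil$ and $h=\alpha^{3/2}$. We call $\gamma$ *balanced* for a $d\times r$ matrix $W$ if $|W^\top z(\gamma)|^2\le\alpha^{7/4}rd$.

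**Lemma 5.2.** *Let $\alpha$ be sufficiently small in terms of $\delta$, and let $\rho\in(0,1)$. Let $W,W''$ be independent standard normal $d\times r$ matrices, and put $W'=\rho W+(1-\rho^2)^{1/2}W''$. Let $Q_W$ be any distribution on $\mathbb B^d$ depending measurably on $W$. Given $(W,W')$, let $(\Gamma,\Gamma')$ be any coupling of $Q_W$ and $Q_{W'}$. Then the event*
$$\mathcal A=\{\Gamma\text{ is balanced for }W,\ \ \Gamma'\text{ is balanced for }W',\ \ |\Gamma-\Gamma'|_1\le hd\}$$
*has probability at most $e^{-d/T}$ for large $d$, where $T$ depends only on $\alpha$ and $\rho$.*

*Proof.* Let $H$ be the binary entropy function with natural logarithms. We take $\alpha$ so small that
$$h\le\delta/2,\qquad H(2h)\le\alpha,\qquad e\alpha^{1/4}\le e^{-4}.$$
Choose an even $\Delta$ with $\rho^{2\Delta}\le1/2$, and put $N=\lceil2/\alpha\rceil$ and $T=N\Delta$.

*A long path.* Exchange $(W,\Gamma)$ and $(W',\Gamma')$ with probability $1/2$. This preserves the hypotheses and $\mathbb P(\mathcal A)$, so we may assume that the two pairs are exchangeable. Their joint law defines a stationary reversible Markov chain $(W_t,\Gamma_t)$. Since $\Gamma$ is independent of $W'$ given $W$, the process $(W_t)$ is the Gaussian autoregression with coefficient $\rho$.

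The operator $Kf=\mathbb E[\mathbf 1_{\mathcal A}f(W',\Gamma')\mid W,\Gamma]$ is self-adjoint, and $T$ is even. By the spectral theorem and Jensen's inequality,
$$\mathbb P(\mathcal A\text{ occurs at each of the first }T\text{ steps})=\langle1,K^T1\rangle\ge\mathbb P(\mathcal A)^T. \tag{4}$$

*Selection.* On the event in (4), we select times $0=t_0<\dots<t_N\le T$ and vectors $\gamma^l=\Gamma_{t_l}$. Given $\gamma^0,\dots,\gamma^{l-1}$, let $V_l$ be the span of their standardized versions, and let
$$F_l=\big\{(\mathbf 1\{m_i+s_iv_i\ge1/2\})_{i\le d}:v\in V_l\big\}$$
be the set of roundings of $V_l$. It contains $\gamma^{l-1}$. It has at most $(d+1)^l$ elements, being the set of patterns of $d$ half-spaces in dimension at most $l$.

If the rounding of $v$ differs from $\gamma$ in coordinate $i$, then $|v_i-z_i(\gamma)|\ge1/(2s_i)\ge1$. Writing $D_l(\gamma)$ for the Hamming distance from $\gamma$ to $F_l$, we obtain
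$$\operatorname{dist}(z(\gamma),V_l)^2\ge D_l(\gamma). \tag{5}$$

Let $t_l$ be the first $t>t_{l-1}$ with $D_l(\Gamma_t)\ge hd$ or $t=t_{l-1}+\Delta$. Each step of the path changes at most $hd$ coordinates, so $D_l(\gamma^l)\le2hd$. The number of sequences $(t_l,\gamma^l)_{l\le N}$ that can arise is therefore at most
$$2^d\big[\Delta(d+1)^Ne^{dH(2h)}\big]^N\le d^{O(1)}\,2^de^{\alpha dN}. \tag{6}$$

*Probability of one sequence.* Fix such a sequence and $l\ge1$. There are two cases.

- Suppose that $D_l(\gamma^l)\ge hd$. Condition on $W_t^\top v$ for all $t$ and all $v\in V_l$. By (5), the vector $W_{t_l}^\top z(\gamma^l)$ is then normal with covariance $\sigma^2I_r$ for some $\sigma^2\ge hd$.
- Suppose that $t_l=t_{l-1}+\Delta$. Condition on $W_0,\dots,W_{t_{l-1}}$. The same conclusion holds, with $\sigma^2\ge|z(\gamma^l)|^2/2\ge\delta d/2\ge hd$.

In both cases, the conditioning determines whether the earlier vectors are balanced. We use Anderson's inequality and the bound $\mathbb P(\chi_r^2\le ur)\le(eu)^{r/2}$. The conditional probability that $\gamma^l$ is balanced for $W_{t_l}$ is at most $(e\alpha^{1/4})^{r/2}\le e^{-2\alpha d}$.

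So the whole sequence is balanced with probability at most $e^{-2\alpha dN}$. Together with (4) and (6), this gives
$$\mathbb P(\mathcal A)^T\le d^{O(1)}\,2^de^{-\alpha dN}\le e^{-d}$$
for large $d$. ∎

*Proof of Theorem 5.1.* Put $\varepsilon_0=\alpha^3$ and $\zeta=\min\{\eta/3,\alpha^3\}$. Suppose that $\mathcal G$ has volume greater than $e^{-cd^2}$. We construct a coupling that contradicts Lemma 5.2.

*Extension to most matrices.* A uniform matrix has the form $C=UU^\top$, where the rows of $U$ are independent uniform unit vectors. For two such matrices,
$$\|UU^\top-U'U'^\top\|_*\le2d^{-1/2}\|U-U'\|_F .$$
By concentration on products of spheres (Ledoux, 2001), two sets of matrices $U$ at Frobenius distance $t$ have probabilities whose product is $O(e^{-c_2dt^2})$, with an absolute constant $c_2>0$. Take $t=\zeta\sqrt d/4$ and $c=c_2\zeta^2/32$. Then $C$ is within $\zeta/2$ of $\mathcal G$ with probability $1-o(1)$.

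Choose a finite $(\zeta/2)$-net in $\mathcal G$, and let $\hat C$ be the point of the net nearest to $C$. Then $\|\hat C-C\|_*\le\zeta$ with probability $1-o(1)$.

*The distributions $Q_W$.* Given $W$, let $\Pi$ project onto its column space. Draw $S$ with independent Wishart eigenvalues. Take its $r$ lowest eigenvectors to be a uniform orthonormal basis of the range of $\Pi$, and the others to be a uniform orthonormal basis of the complement. Unconditionally, $S$ is a Wishart matrix. Put $C=\operatorname{cor}(S)$, draw $\Gamma\sim q_{\hat C}$, and let $Q_W$ be the law of $\Gamma$ given $W$.

By (a) and Proposition 2.2, with probability $1-o(1)$,
$$\mathbb E\big[|W^\top z(\Gamma)|^2\,\big|\,W,S\big]\le\|W\|^2\operatorname{tr}(\Pi\,C^{q_{\hat C}})\le4d\big[r\lambda_r+d(\varepsilon_0+\zeta+o(1))\big]=O(\alpha^2rd),$$
with an absolute implied constant. By Markov's inequality, $\Gamma$ fails to be balanced for $W$ with probability $O(\alpha^{1/4})+o(1)$.

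*The coupling.* Let $\Pi'$ project onto the column space of $W'$, and let $\phi_1,\dots,\phi_r\in[0,\pi/2]$ be the principal angles between the two column spaces. Rotating by these angles in the principal planes gives an orthogonal matrix $R$ with $R\,\Pi R^\top=\Pi'$ and
$$\|R-I\|_F^2=4\sum_j(1-\cos\phi_j)\le4\sum_j\sin^2\phi_j=4\|(I-\Pi)\Pi'\|_F^2 .$$
Since $(I-\Pi)W'=(1-\rho^2)^{1/2}(I-\Pi)W''$, the right-hand side is at most
$$4(1-\rho^2)\,\|W''\|_F^2/\sigma_{\min}(W')^2=O\big((1-\rho^2)d\big)$$
with probability $1-o(1)$.

Put $S'=RSR^\top$ and $C'=\operatorname{cor}(S')$. Given $(W,W')$, the matrix $S'$ has the law used to define $Q_{W'}$. With probability $1-o(1)$,
$$\|C-C'\|_*\le10\,d^{-1/2}\|R-I\|_F+o(1)\le\eta/3,$$
provided that $\rho$ is close enough to one in terms of $\eta$. Then $\|\hat C-\hat C'\|_*\le\eta$ with probability $1-o(1)$.

Draw $(\Gamma,\Gamma')$ from an optimal coupling of $q_{\hat C}$ and $q_{\hat C'}$. By (b) and Markov's inequality, $|\Gamma-\Gamma'|_1>hd$ has probability at most $\alpha^{3/2}+o(1)$. Altogether,
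$$\mathbb P(\mathcal A)\ge1-O(\alpha^{1/4})-o(1)\ge1/2$$
for small $\alpha$, chosen independently of $\eta$. This contradicts Lemma 5.2. ∎

### 5.2 The Gaussian copula family

The order $d^2$ of the exponent cannot be improved. The volume bound in the next statement is due to Avis et al. (2026).

**Proposition 5.3.** *For fair coins, the Gaussian copula family matches a set of volume at least $(2/\pi)^{d(d-1)/2}$. On this set, $\bar d(q_C,q_{C'})\le\|C-C'\|_*^{1/2}$.*

*Proof.* The signs of an $N(0,\Sigma)$ vector with $\Sigma\in\mathcal E_d$ have correlations $c_{ij}=(2/\pi)\arcsin\sigma_{ij}$. This entrywise map is injective with derivatives at least $2/\pi$, which gives the volume.

Entrywise multiplication by a correlation matrix does not increase $\|\cdot\|_*$. So the $j$th entrywise powers of $C$ and $C'$ differ by at most $j\|C-C'\|_*$. The series of the sine yields
$$\|\Sigma-\Sigma'\|_*\le\tfrac\pi2\cosh(\tfrac\pi2)\,\|C-C'\|_*\le4\|C-C'\|_* .$$
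Two jointly normal standard variables $X,X'$ with correlation $\cos\phi$ differ in sign with probability
$$\phi/\pi\le\sin(\phi/2)=\tfrac12[\mathbb E(X-X')^2]^{1/2}.$$
Apply (3) to $\Sigma$ and $\Sigma'$, and average over the coordinates using Jensen's inequality. ∎

## 6 Discussion

For fair coins, the familiar families fit together as follows. The Gaussian copula is fast and continuous, and the volume $\exp[-\Theta(d^2)]$ of its range has the best order that continuity permits. The conditionals families also match an exponentially small share of the matrices. Yet one of them attains the smallest exponent of variance inflation available in polynomial time under Assumption L. The exponential quadratic family matches the whole interior of the feasible set, and therefore almost every correlation matrix. By Theorems 3.1 and 5.1, it pays for this with both tractability and continuity, and so does any other family of comparable range.

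Two limitations should be noted. First, the results concern the uniform distribution on correlation matrices, whose typical members have many small eigenvalues. They do not restrict methods for structured or sufficiently well-conditioned correlations. Secondly, the two theorems work at different accuracies. Theorem 3.1 covers all efficient samplers, but its additive tolerance is $d^{-1-\varepsilon}$. Theorem 5.1 tolerates a constant error, which is very small in our proof, but it requires continuity. We have not proved that all polynomial-time samplers incur a constant error, and determining the best achievable constant remains open.
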